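# AN EXACT TAIL CRITERION FOR LARGE DEVIATIONS OF RANDOM WALKS WITH A NOISE-DEPENDENT LIPSCHITZ CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random walks with bounded steps of order $1/n$, driven by Markov noise whose transition densities depend continuously on the state and are bounded above and below. The sample path large deviation principle is known when the step function is Lipschitz in the state, uniformly in the noise. We let the Lipschitz constant depend on the noise and determine exactly which bounds on its tail guarantee the principle for all such walks. The bound $\exp(-u/\log u)$ does, and $\exp(-u/(\log u)^{1+\delta})$ does not. For every bound that does not, we construct a one-dimensional walk with independent noise that satisfies no large deviation principle at speed $n$, from any starting point. We also compute a continuum of its subsequential rate functions. A two-dimensional example shows that the principle can fail even when all the step distributions have the same rectangle as their support.

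**Key words.** recursive algorithms, large deviations, random Lipschitz constant, counterexamples

**AMS subject classifications.** 60F10, 62L20

## 1. Introduction.

This paper determines how far one hypothesis in the large deviation theory of recursive algorithms can be relaxed. Boué, Hernández-Hernández, and Ellis [3], following Dupuis [7], prove a large deviation principle for walks whose noise is a Markov chain influenced by the position of the walk. They assume that the step function has a single Lipschitz constant, valid for all values of the noise. A bounded update such as $\tanh\langle\zeta,x\rangle$ violates this assumption as soon as the data $\zeta$ are unbounded. We ask how heavy the tail of the Lipschitz constant may be.

**The model.** Let $\mathcal S$ be a Polish space, $p$ a stochastic kernel on $\mathcal S$ given $\mathbb R^d\times\mathcal S$, and $b:\mathbb R^d\times\mathcal S\to\mathbb R^d$ a measurable function. Starting from $X_0^n=x$ and $Z_0^n=\xi$, draw $Z^n_{j+1}$ from $p(\cdot|X_j^n,Z_j^n)$, conditionally on the past, and put

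$$X^n_{j+1}\doteq X^n_j+\frac1n\,b(X^n_j,Z^n_{j+1}).\tag{1.1}$$

We write $X^n(t)$ for the polygonal line with $X^n(j/n)=X^n_j$, and $X^n$ for its restriction to $[0,1]$. All large deviation principles are at speed $n$, in $\mathcal C([0,1]:\mathbb R^d)$ with the supremum norm.

*Hypothesis* H.

(a) There are a constant $B>0$ and a measurable $K:\mathcal S\to[0,\infty)$ such that
$$|b(x,\zeta)|\le B,\qquad |b(x,\zeta)-b(y,\zeta)|\le K(\zeta)|x-y|.$$

(b) For some probability measure $\vartheta$ and measurable functions $\tilde p^x$, we have $p(d\zeta|x,\xi)=\tilde p^x(\xi,\zeta)\vartheta(d\zeta)$. On each compact $\Delta\subset\mathbb R^d$ the map $x\mapsto\tilde p^x$ is continuous in the supremum norm, and $0<a\le\tilde p^x\le A<\infty$ with constants depending on $\Delta$.

Let $\kappa$ be a probability measure on $[0,\infty)$ other than $\delta_0$. A *$\kappa$-model* is a model satisfying Hypothesis H with

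$$\vartheta\{K\ge u\}\le\kappa[u,\infty)\quad\text{for all }u>0.$$

The theorem of [3] treats constant $K$, under additional topological assumptions. For equations driven by Poisson noise, a Lipschitz constant depending on the mark is allowed under exponential integrability conditions; see [4, Chapter 10] and [5]. One exponential moment is the weakest such condition that we know of. Hult, Lindhe, Nyquist, and Wu [10] treat decreasing gains and unbounded updates, but do not study the tail of $K$. Decreasing gains are not considered here. For noise without memory, Lipschitz conditions can be avoided if the convex hulls of the supports of the steps have a common relative interior containing the origin [8, Chapter 6]. Difficulties caused by vanishing transition *rates* are studied in [1, 11]. In our examples the noise is independent and identically distributed (i.i.d.), so no rate vanishes.

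Theorem 2.1 answers the question for every $\kappa$, with no regularity assumption on its tail. The positive half uses Osgood's uniqueness argument, which has been applied to large deviations of diffusions in [9]. For regular tails our criterion reduces to the logarithmic integral familiar from the Denjoy–Carleman theorem. The same integral appears in [2], as a sufficient condition for uniqueness of flows of Sobolev vector fields. The negative half, Theorems 2.2 and 2.3, shows that when the criterion fails there may be no rate function at all.

## 2. The main theorems.

The candidate rate function is that of [3]. If $\{\xi^x_j\}$ is the Markov chain with kernel $p(\cdot|x,\cdot)$, let

$$\Lambda(x,\alpha)\doteq\lim_{m\to\infty}\frac1m\log E\exp\Big\langle\alpha,\sum_{j=1}^mb(x,\xi_j^x)\Big\rangle,\qquad L(x,\beta)\doteq\sup_\alpha\{\langle\alpha,\beta\rangle-\Lambda(x,\alpha)\}.$$

Set $I_x(\phi)\doteq\int_0^1L(\phi,\dot\phi)\,dt$ if $\phi$ is absolutely continuous with $\phi(0)=x$, and $I_x(\phi)\doteq\infty$ otherwise. The tail of $\kappa$ enters through

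$$\Phi(u)\doteq1-\log\kappa[u,\infty)\in[1,\infty],\qquad \varepsilon(s)\doteq\inf_{0<u\le s}\frac{\Phi(u)}u\in(0,\infty).$$

THEOREM 2.1. *The following are equivalent.*

(i) *We have*
$$\int_1^\infty\varepsilon(s)\,\frac{ds}s=\infty.\tag{2.1}$$

(ii) *For every $\kappa$-model and every initial condition $(x,\xi)$, $\{X^n\}$ satisfies the large deviation principle with rate function $I_x$.*

(iii) *Every $\kappa$-model with $d=1$ and i.i.d. noise satisfies a large deviation principle, with some rate function, for at least one initial condition.*

To describe the failure, let $\Gamma\subset\mathbb R$ be a lattice. For a continuous real path $\phi$, let $N(\phi)\le\infty$ be the sum over $z\in\Gamma$ of the number of passages of $\phi$ from $(-\infty,z)$ to $(z,\infty)$. If $\phi(0)=z$, the initial point counts as lying below $z$.

THEOREM 2.2. *Suppose that* (2.1) *fails. There are a lattice $\Gamma$ and a $\kappa$-model with $d=1$ having the following properties.*

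(a) *The space $\mathcal S$ is compact and the noise is i.i.d. The function $b$ is jointly continuous and real analytic in $x$, and the mean step does not depend on $x$.*

(b) *For every $c\in(0,\infty)$ there is a subsequence along which, for every $x$, $\{X^n\}$ satisfies the large deviation principle with rate function $I_x+cN$.*

(c) *For every $x$ these rate functions are pairwise different. Hence the full sequence satisfies no large deviation principle.*

THEOREM 2.3. *Suppose that* (2.1) *fails. There is a $\kappa$-model with $d=2$, compact $\mathcal S$, i.i.d. noise, and jointly continuous $b$, such that the law of $b(x,\cdot)$ under $\vartheta$ has support $[-1,1]\times[0,1]$ for every $x$. For some initial point, this model satisfies no large deviation principle.*

*Remarks.*

(1) If $\Phi(u)/u$ is eventually nonincreasing, then (2.1) is equivalent to $\int^\infty\Phi(u)u^{-2}du=\infty$. It holds for exponential tails, and also for $\exp(-u/\log u)$ and $\exp(-u/(\log u\log\log u))$, which have no exponential moment. It fails for $\exp(-u/(\log u)^{1+\delta})$ with $\delta>0$, for $\exp(-u^\gamma)$ with $0<\gamma<1$, and for lognormal tails. The criterion concerns the class of all $\kappa$-models. A particular model with a heavier tail may still satisfy the principle.

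(2) The integral has a simple interpretation. Noise values with $K\approx u$ can multiply the distance between two trajectories by $e$ in about $n/u$ steps, at an exponential cost of about $n\Phi(u)/u$. At distance $r$, slopes above $2B/r$ give no further advantage. Thus (2.1) says that separating infinitesimally close trajectories has infinite cost.

(3) Both examples satisfy all the assumptions of [3, Theorem 2.1] except the uniformity of $K$. In Theorem 2.3 the origin lies on the boundary of the common support, so the result of [8] mentioned above does not apply.

(4) The term $cN$ charges a fixed amount for each upward passage through $\Gamma$. It is not determined by $\Lambda$, which is the same for all the subsequences.

Sections 3 and 4 prove that (i) implies (ii). Clearly (ii) implies (iii), and Theorem 2.2, proved in section 5, shows that (iii) implies (i). Theorem 2.3 is proved in section 6.

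## 3. Proof of the upper bound.

The upper bound needs only Hypothesis H. The argument is the standard one based on conditional exponential moments (compare [7]). We include it because section 5 uses a variant.

Since $b$ is bounded, all points of $\mathbb R^d$ that occur in this section and the next may be taken in one closed ball $\Delta$. Let $a\le1\le A$ be the corresponding constants, and put $C_0\doteq\log(A/a)$ and

$$\varrho(\delta)\doteq\sup_{y,y'\in\Delta,\ |y-y'|\le\delta}\|\log\tilde p^y-\log\tilde p^{y'}\|_\infty,\qquad w(r,\zeta)\doteq\min\{K(\zeta)r,2B\}.$$

Then $\varrho\le C_0$ and $\varrho(0+)=0$. We group the steps in blocks of a fixed length $m$, with endpoints $t_l\doteq lm/n$. For $z\in\mathcal S^m$ define

$$G(y,z)\doteq\sum_{i=1}^mb(y,z_i),\qquad q(y,z)\doteq\prod_{i=1}^{m-1}\tilde p^y(z_i,z_{i+1}),$$

$$\Lambda_m(y,\alpha)\doteq\frac1m\log\int e^{\langle\alpha,G(y,z)\rangle}q(y,z)\,\vartheta^m(dz).$$

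The function $q(y,\cdot)$ is a probability density. Let $L_m(y,\cdot)\ge0$ be the Legendre transform of $\Lambda_m(y,\cdot)$. Let $\mathcal D_x$ be the compact set of $B$-Lipschitz paths starting at $x$, so that $X^n\in\mathcal D_x$.

LEMMA 3.1. (a) *The limit $\Lambda$ exists, is continuous, and does not depend on $\xi_0^x$. Moreover, $|\Lambda-\Lambda_m|\le C_0/m$, and so $L_m\le L+C_0/m$.*

(b) *The function $I_x$ is infinite off $\mathcal D_x$. On $\mathcal D_x$ it is the supremum, over step functions $\alpha$, of*
$$F(\phi,\alpha)\doteq\int_0^1\big[\langle\alpha,\dot\phi\rangle-\Lambda(\phi,\alpha)\big]dt.$$
*In particular, it has compact level sets.*

*Proof.* (a) The numbers $M_m=e^{m\Lambda_m(y,\alpha)}$ satisfy $aM_mM_{m'}\le M_{m+m'}\le AM_mM_{m'}$. By subadditivity and superadditivity, $\lim_k\Lambda_k$ exists and lies between $m^{-1}\log(aM_m)$ and $m^{-1}\log(AM_m)$. The expectation in the definition of $\Lambda$ lies in $[aM_m,AM_m]$. Finally, each $\Lambda_m$ is continuous by dominated convergence.

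(b) Since $\Lambda(y,\alpha)\le B|\alpha|$, we have $L(y,\beta)=\infty$ for $|\beta|>B$. Let $\phi\in\mathcal D_x$. Clearly $F(\phi,\alpha)\le I_x(\phi)$. Take a dense sequence in $\mathbb R^d$ beginning with $0$, and let $\alpha_k(t)$ be the first maximizer of the integrand among its first $k$ terms. Monotone convergence gives $F(\phi,\alpha_k)\uparrow I_x(\phi)$. Each $\alpha_k$ is an almost everywhere limit of uniformly bounded step functions, which proves the formula. For a step function $\alpha$, the map $F(\cdot,\alpha)$ is continuous on $\mathcal D_x$, so $I_x$ is lower semicontinuous. ∎

By compactness of $\mathcal D_x$, the upper bound follows from the next estimate.

PROPOSITION 3.2. *For $\phi\in\mathcal D_x$,*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\frac1n\log P\{\|X^n-\phi\|_\infty\le\delta\}\le-I_x(\phi).$$

*Proof.* Fix $m$ and a step function $\alpha$, and let $Y_l\doteq n(X^n(t_{l+1})-X^n(t_l))$. Suppose that $X^n(t_l)$ is within $\delta$ of $y=\phi(t_l)$. Then the walk stays within $\rho=\delta+Bm/n$ of $y$ during the block. The noise $z$ in the block therefore has conditional density at most $Ae^{m\varrho(\rho)}q(y,z)$, and
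$$|Y_l-G(y,z)|\le\sum_iw(\rho,z_i).$$
Since $w(\rho,\cdot)\to0$ boundedly as $\rho\to0$, for small $\delta$ and large $n$ we obtain, uniformly in $l$,

$$E\big[e^{\langle\alpha(t_l),Y_l\rangle}\,\big|\,\text{past}\big]\le2Ae^{m\Lambda_m(y,\alpha(t_l))}\le2Ae^{C_0}e^{m\Lambda(y,\alpha(t_l))}.\tag{3.1}$$

Let $E_\delta=\{\|X^n-\phi\|_\infty\le\delta\}$. Iterating over the complete blocks gives

$$E\Big[1_{E_\delta}\exp\sum_l\big\{\langle\alpha(t_l),Y_l\rangle-m\Lambda(\phi(t_l),\alpha(t_l))\big\}\Big]\le(2Ae^{C_0})^{n/m}.$$

The terms involving $Y_l$ telescope on each interval where $\alpha$ is constant. Hence on $E_\delta$ the exponent is at least $n(F(\phi,\alpha)-C_\alpha\delta-o(1))$, where $C_\alpha$ depends only on $\alpha$. Let $n\to\infty$, $\delta\to0$, and $m\to\infty$ in this order, and apply Lemma 3.1(b). ∎

## 4. Proof of the lower bound.

In this section we consider a $\kappa$-model and assume (2.1). The criterion is used only through the following lemma.

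LEMMA 4.1. *The function $\omega(r)\doteq4r/\varepsilon(2B/r)$ is nondecreasing, and*
$$\int_0^1\frac{dr}{\omega(r)}=\infty,\qquad\int e^{w(r,\zeta)/\omega(r)}\,\vartheta(d\zeta)\le2\quad(r>0).$$

*Proof.* Let $s<s'$. If $u\le s$, then $s'\Phi(u)/u\ge s\varepsilon(s)$. If $s<u\le s'$, then $s'\Phi(u)/u\ge\Phi(s)\ge s\varepsilon(s)$. Thus $s\varepsilon(s)$ is nondecreasing, and so is $\omega$. The substitution $s=2B/r$ turns (2.1) into the divergence of the first integral.

With $s=2B/r$ and $\varepsilon=\varepsilon(s)$, the function $f=w(r,\cdot)/r=\min\{K,s\}$ satisfies $\vartheta\{f\ge u\}\le e^{1-\varepsilon u}$ for all $u>0$. Therefore $\int e^{\varepsilon f/4}d\vartheta\le1+e/3<2$. ∎

We state the lower bound in the uniform form needed in section 5.

PROPOSITION 4.2. *Let $\phi$ be absolutely continuous on $[0,T]$. Let $X_0^n=x_n\to\phi(0)$, and let $Z_0^n=\xi_n$ be arbitrary. For every $\delta_0>0$,*
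$$\liminf_{n\to\infty}\frac1n\log P\Big\{\sup_{t\le T}|X^n(t)-\phi(t)|<\delta_0\Big\}\ge-\int_0^TL(\phi,\dot\phi)\,dt.$$

*Proof.* We may assume that the integral is finite, so that $\phi$ is $B$-Lipschitz. Fix $m$ and $0<\delta<\min\{1,\delta_0/2\}$. Put $\ell(t)\doteq L_m(\phi(t),\dot\phi(t))$, which is integrable by Lemma 3.1. We write $R$ for relative entropy.

*The controls.* We use the quadratic regularization of [3, 8]. For $\sigma>0$ let $\alpha(t)$ maximize
$$\langle\alpha,\dot\phi(t)\rangle-\Lambda_m(\phi(t),\alpha)-\tfrac\sigma2|\alpha|^2.$$
The maximizer is unique and is a continuous function of $(\phi(t),\dot\phi(t))$. Define the probability measures
$$\nu_t(dz)\doteq e^{\langle\alpha(t),G(\phi(t),z)\rangle-m\Lambda_m(\phi(t),\alpha(t))}q(\phi(t),z)\,\vartheta^m(dz),$$
and let $v(t)\doteq m^{-1}\int G(\phi(t),\cdot)\,d\nu_t$. The first order condition reads $\dot\phi=v+\sigma\alpha$. Consequently
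$$\ell\ge\langle\alpha,\dot\phi\rangle-\Lambda_m(\phi,\alpha)=\frac1mR(\nu_t\|q(\phi,\cdot)\vartheta^m)+\sigma|\alpha|^2,$$
and so

$$R(\nu_t\|q(\phi(t),\cdot)\vartheta^m)\le m\ell(t),\qquad|v(t)-\dot\phi(t)|^2\le\sigma\ell(t).\tag{4.1}$$

In particular $R(\nu_t\|\vartheta^m)\le m(\ell(t)+\log A)$. The inequality $\int f\,d\nu\le R(\nu\|\mu)+\log\int e^fd\mu$ and Lemma 4.1 now give

$$\frac1m\int\sum_{i=1}^mw(r,z_i)\,\nu_t(dz)\le\omega(r)\big(\ell(t)+\log2A\big).\tag{4.2}$$

The right-hand side does not depend on $\sigma$. We may therefore first choose $\eta\in(0,\delta)$, and then $\sigma$, so that

$$\int_\eta^\delta\frac{dr}{\omega(r)}>\int_0^T(\ell+\log2A)\,dt,\qquad\int_0^T|v-\dot\phi|\,dt\le\frac\eta2.\tag{4.3}$$

Let $M=\lfloor nT/m\rfloor$. Take independent pairs $(s_l,z^l)$, $0\le l<M$, where $s_l$ is uniform on $[t_l,t_{l+1}]$ and $z^l$ has conditional law $\nu_{s_l}$. Run (1.1) with $z^l$ as the noise in block $l$, and call the resulting probability $Q$.

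*The controlled walk follows $\phi$.* Put
$$D_l\doteq X^n(t_l)-\phi(t_l),\qquad d_l\doteq|D_l|+\frac{2Bm}n,\qquad W_l\doteq\int_{t_l}^{t_{l+1}}(\ell+\log2A)\,dt.$$
Every position of the walk in block $l$ is within $d_l$ of $\phi(s_l)$. By (4.2),
$$\big|E_Q[D_{l+1}-D_l\,|\,\text{earlier blocks}]\big|\le W_l\,\omega(d_l)+\int_{t_l}^{t_{l+1}}|v-\dot\phi|\,dt.$$
The martingale part of $D$ has $O(n)$ increments of size $O(1/n)$. By Doob's inequality its maximum tends to zero in probability. Since $D_0\to0$, with $Q$-probability tending to one we have
$$d_k\le U_k\doteq\eta+\sum_{l<k}W_l\,\omega(d_l)\quad\text{for all }k\le M.$$
On this event, monotonicity of $\omega$ gives $\int_{U_k}^{U_{k+1}}dr/\omega(r)\le W_k$. Summing and using (4.3), we find $U_M<\delta$. Thus the event $E_n\doteq\{\max_{l\le M}d_l\le\delta\}$ satisfies $Q(E_n)\to1$. For large $n$ it is contained in the event of the proposition.

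*The cost.* Regard $P$ and $Q$ as laws of the first $Mm$ noise values. By convexity of $R$ and (4.1),
$$R(Q\|\vartheta^{Mm})\le n\int_0^T\ell\,dt+E_Q\sum_l\log q(\phi(s_l),z^l).$$
In the density of $P$, bound the first factor of each block below by $a$. This gives
$$\log\frac{dP}{d\vartheta^{Mm}}\ge\sum_l\log q(\phi(s_l),z^l)-MC_0-Mm\big(\varrho(\delta)+C_01_{E_n^c}\big).$$
Together with Lemma 3.1(a), these bounds yield
$$\limsup_{n\to\infty}\frac1nR(Q\|P)\le\int_0^TL(\phi,\dot\phi)\,dt+\frac{2TC_0}m+T\varrho(\delta).$$
Finally, $\log P(E_n)\ge-(R(Q\|P)+\log2)/Q(E_n)$. Letting $m\to\infty$ and $\delta\to0$ proves the proposition, and with it the implication from (i) to (ii). ∎

## 5. The case of a convergent integral.

We now assume that (2.1) fails and prove Theorem 2.2. Lemma A.1 provides positive sequences $\lambda_j,\mu_j,\theta_j$ and an infinite set $\mathcal K\subset\mathbb N$ with the following properties, where $\bar\mu_j\doteq\sum_{i\ge j}\mu_i$.

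- **(P1)** We have $\lambda_{j+1}\ge2\lambda_j$, $\ \tfrac12\ge\theta_j\downarrow0$, and $\bar\mu_j\le\kappa[2\lambda_j/\theta_j,\infty)$.
- **(P2)** The sums $\tau_J\doteq18\sum_{j\ge J}\lambda_j^{-1}\log(2/\mu_j)\log(\lambda_{j+1}/\lambda_j)$ are finite.
- **(P3)** As $k\to\infty$ in $\mathcal K$, we have $\lambda_k^{-1}\log(1/\mu_{k+1})\to\infty$ and $\log\bar\mu_{k+1}/\log\mu_{k+1}\to1$.

After discarding finitely many terms, we may assume $\lambda_1\ge2$, $\bar\mu_1\le\frac12$, and $\tau_1\le\frac14$.

**The example.** Let $\mathcal S\doteq\{-1,0\}\cup\{\pm1/\lambda_j:j\ge1\}$, and say that $\pm1/\lambda_j$ has *level* $j$. The noise is i.i.d., with
$$\vartheta\{1/\lambda_j\}=\vartheta\{-1/\lambda_j\}=\frac{\mu_j}2,\qquad\vartheta\{0\}=\vartheta\{-1\}=\frac{1-\bar\mu_1}2\ge\frac14.$$
Put $r_j\doteq\lambda_j^{-2}$ and $g(x)\doteq(2r_1/\pi)\sin(\pi x/(2r_1))$, and define

$$b(x,-1)\doteq-1,\qquad b(x,0)\doteq0,\qquad b(x,\zeta)\doteq\zeta\tanh\frac{g(x)}{\zeta^2}\quad\text{otherwise}.\tag{5.1}$$

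At level $j$ the function $b$ is bounded by $1/\lambda_j$ and is $\lambda_j$-Lipschitz. By (P1) this is a $\kappa$-model. The mean of $b(x,\cdot)$ is $-\vartheta\{-1\}$ by symmetry, and part (a) of the theorem follows.

Let $\Gamma\doteq2r_1\mathbb Z$, the zero set of $g$, and let $r(x)\doteq\operatorname{dist}(x,\Gamma)\le r_1$. We call the components of $\mathbb R\setminus\Gamma$ *cells*. We have $2r/\pi\le|g|\le r$, and $\frac34u\le\tanh u\le u$ on $[0,1]$. So for $\zeta$ of level $j$,

$$|b(x,\zeta)|\le\lambda_jr(x)\ \text{ for all }x,\qquad|b(x,\zeta)|\ge\tfrac13\lambda_jr(x)\ \text{ if }r(x)\le r_j.\tag{5.2}$$

Both directions of motion are available at each level.

**A path of finite action through $\Gamma$.** Because the noise is i.i.d., $L(y,b(y,\zeta))\le\log(1/\vartheta\{\zeta\})$. Move to the right with speed $|b(y,1/\lambda_j)|$ whenever $r(y)\in(r_{j+1},r_j]$, without pausing on $\Gamma$. By (5.2), in each half of a cell the time spent at level $j$ is at most $6\lambda_j^{-1}\log(\lambda_{j+1}/\lambda_j)$. Half a cell therefore takes time and action at most $\tau_1/3$.

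Starting from $x$, continue in this way to $z+r_1$, where $z$ is the first point of $\Gamma$ in $[x,\infty)$, and then rest. The motion takes time at most $\tau_1<1$, and the resulting path has $I_x<\infty$ and $N=1$. Thus the functions $I_x+cN$ are pairwise different. By uniqueness of rate functions [6, Lemma 4.1.4], part (c) follows from part (b).

**The subsequences.** Fix $c\in(0,\infty)$. In the rest of this section,

$$n=n_k(c)\doteq\big\lfloor c^{-1}\log(1/\mu_{k+1})\big\rfloor,\qquad k\to\infty\text{ in }\mathcal K.$$

By (P3), and because the terms of the series in (P2) tend to zero,

$$\frac{\lambda_k}n\to0,\qquad\frac{\lambda_{k+1}}n\to\infty,\qquad\frac1n\log\mu_{k+1}\to-c,\qquad\frac1n\log\bar\mu_{k+1}\to-c.\tag{5.3}$$

We take $k$ so large that $\lambda_k\le n/2$ and $\lambda_{k+1}\ge9n$. The function $N$ is lower semicontinuous on $\mathcal D_x$, so $I_x+cN$ has compact level sets.

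**The upper bound.** Let $H$ count the noise values of level greater than $k$ among the first $n$. By (5.2), no other value can take the walk from a point $y\le z$ to a point above $z\in\Gamma$. For large $n$ a step passes at most one point of $\Gamma$. Hence $H\ge N(X^n)$.

Let $\phi\in\mathcal D_x$, let $N'\le N(\phi)$ be finite, and let $0<c'<c$. For small $\delta$, lower semicontinuity gives $H\ge N'$ on $\{\|X^n-\phi\|_\infty\le\delta\}$. In the expectation (3.1), insert a factor $e^{c'n}$ for each noise value of level greater than $k$. This increases the expectation by at most
$$e^{m\|\alpha\|_\infty}\big[(1+e^{c'n}\bar\mu_{k+1})^m-1\big],$$
which tends to zero by (5.3). So (3.1) remains valid with $3A$ in place of $2A$. The proof of Proposition 3.2 now has the extra term $c'nH$ in the exponent, and it gives the bound $-I_x(\phi)-c'N'$. Letting $c'\uparrow c$ and $N'\uparrow N(\phi)$ proves the upper bound.

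**The lower bound.** We first show that a passage through $\Gamma$ can be made with a single noise value of level $k+1$.

LEMMA 5.1. *Fix $J$ and put $\eta=r_J/2$. For all large $k\in\mathcal K$, all $z\in\Gamma$, and all $y\in[z-2\eta,z-\eta/2]$, there is a string of $\lceil2n\tau_J\rceil$ noise values with the following properties. It has probability at least $e^{-n(c+4\tau_J)}$, and it carries the walk from $y$ into $[z+\eta,z+\eta+1/n]$ without leaving $[z-2\eta,z+2\eta]$. It never uses the value $-1$, and it uses level $j$ only at points where $r\ge r_{j+1}$.*

*Proof.* While $r\in(r_{j+1},r_j]$ with $j\le k$, use level $j$ to move towards $z$. By (5.2), each step multiplies $r$ by a factor in $[\frac12,1-\lambda_j/(3n)]$. The walk thus arrives at a point to the left of $z$ with $r\in(r_{k+1}/2,r_{k+1}]$. Note that $r_{k+1}/2\ge r_{k+2}$.

Now use level $k+1$ once, moving to the right. The step has length between $3r$ and $1/n$. The walk lands to the right of $z$, at a distance in $(r_{k+1},1/n]$.

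Next move away from $z$, again using level $j$ when $r\in(r_{j+1},r_j]$, until $r\ge\eta$. Each of these steps multiplies $r$ by at least $1+\lambda_j/(3n)$.

In the first and third phases only levels $J\le j\le k$ occur, and a step of level $j$ changes $\log r$ by at least $\lambda_j/(4n)$. The number of steps of level $j$ in either phase is therefore at most
$$1+\frac{8n}{\lambda_j}\log\frac{\lambda_{j+1}}{\lambda_j}\le\frac{9n}{\lambda_j}\log\frac{\lambda_{j+1}}{\lambda_j}.$$
Since $\log(2/\mu_j)>1$, these two phases together have at most $n\tau_J$ steps. Their probability is at least $e^{-n\tau_J}$. Complete the string with zeros. The total probability is at least $\frac12\mu_{k+1}e^{-n\tau_J}4^{-\lceil2n\tau_J\rceil}$. The claim follows from (5.3), because $1+2\log4<4$. ∎

Let $I_x(\phi)+cN(\phi)<\infty$. We can divide $[0,1]$ into finitely many closed intervals, on each of which $\phi$ stays in the closure of one cell, so that successive cells are adjacent and exactly $N(\phi)$ changes of cell are upward. If $x\in\Gamma$, the first cell is the one to the left of $x$, and the first interval may be a point.

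Let $\eta=r_J/2$ with $J$ large. On each interval, let $\phi^\eta$ be the projection of $\phi$ on the part of the corresponding cell where $r\ge\eta$. We claim that this costs little. Put $\ell_0=-\log(1-\vartheta\{-1\})$. By symmetry $\Lambda\ge-\ell_0$, so $L(y,0)\le\ell_0$ for all $y$. Letting $\alpha\to\infty$ shows that $L(z,0)=\ell_0$ for $z\in\Gamma$. Also $\dot\phi=0$ almost everywhere on $\{\phi\in\Gamma\}$. The total action of the pieces of $\phi^\eta$ is consequently at most

$$I_x(\phi)+\ell_0\,\big|\{t:0<r(\phi(t))<\eta\}\big|,\tag{5.4}$$

which tends to $I_x(\phi)$ as $J\to\infty$.

On a compact subinterval of a cell, $\partial_xb$ is bounded uniformly in $\zeta$. Composing $b$ with the projection on such an interval gives a model with constant $K$, which is a $\kappa$-model for a point mass $\kappa$ satisfying (2.1). Proposition 4.2 therefore applies to each piece of $\phi^\eta$. Since it allows any sequence of initial points converging to the start of the piece, it has the following consequence. For every $\rho>0$ there is $\rho'>0$ such that, for large $n$, a walk started within $\rho'$ of that point follows the piece within $\rho$ with probability at least $\exp\{-n(\text{action}+\rho)\}$.

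It remains to join the pieces. An upward change, from $z-\eta$ to $z+\eta$, is made by Lemma 5.1. A downward change is made by $\lceil2\eta n\rceil$ uses of the value $-1$, which have probability at least $4^{-\lceil2\eta n\rceil}$. If $x\in\Gamma$, the initial move to $x-\eta$ is made by $\lceil\eta n\rceil$ such steps.

Choose the tolerances backwards from the last piece, round the durations to multiples of $1/n$, and apply the Markov property. The number of joins does not depend on $J$. Their durations and spatial diameters tend to zero as $J\to\infty$, and $\phi$ is $1$-Lipschitz. So, given $\delta>0$, the paths just described lie within $\delta$ of $\phi$ on $[0,1]$ once $J$ is large and the tolerances are small. Letting the tolerances tend to zero and then $J\to\infty$, we conclude from (5.4) that
$$\liminf_k\frac1n\log P\{\|X^n-\phi\|_\infty<\delta\}\ge-I_x(\phi)-cN(\phi).$$
This completes the proofs of Theorems 2.2 and 2.1. ∎

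## 6. The case of a fixed support.

In (5.1) no step to the right is possible from a point of $\Gamma$. We now prove Theorem 2.3, which shows that this feature is not needed for the failure. We keep the notation of section 5.

Let $V=[-1,1]\times[0,1]$, and take as noise space the disjoint union of $\mathcal S$ and $V$. For $x=(x_1,x_2)$ define
$$h_j(x)\doteq\lambda_j\big(2r(x_1)-r_{j+1}-|x_2|/\theta_j\big)^+.$$
The step function $\hat b(x,\zeta)$ equals $\zeta$ for $\zeta\in V$ and $(\zeta,0)$ for $\zeta\in\{-1,0\}$. For $\zeta$ of level $j$, its second coordinate is $0$, and its first coordinate is the projection of $b(x_1,\zeta)$ on $[-h_j(x),h_j(x)]$. Then $\hat b$ is jointly continuous and takes values in $V$. Its Lipschitz constant at level $j$ is at most $\lambda_j(4+\theta_j^{-2})^{1/2}\le2\lambda_j/\theta_j$.

Let $V_0=V$ and $V_j=\{\zeta\in V:\zeta_2\le4\theta_j\}$ for $j\ge1$. Transfer some mass from the value $-1$ to $V$, so that the restriction of $\vartheta$ to $V$ has full support and

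$$\vartheta(V_j)\le2^{-j}\,\frac{r_{j+1}}{4e}\,e^{-16/r_{j+1}}\qquad(j\ge0).\tag{6.1}$$

To do so, take a dense sequence in $V\cap\{\zeta_2>0\}$. Its $i$th point belongs to finitely many $V_j$, because $\theta_j\to0$. Give it $2^{-i}$ times the smallest of the corresponding bounds. By (P1) we obtain a $\kappa$-model, and every step distribution has support $V$.

Start the walk at $(-r_1/2,0)$. If $x_2=0$ and $r(x_1)\ge r_{j+1}$, then $h_j(x)\ge\lambda_jr(x_1)$, so the projection has no effect. Lemma 5.1 with $J=1$ and $c=1$ therefore still applies. Completing its string with zeros, we get

$$P\{X^n(1)_1\ge r_1/2\}\ge e^{-(2+\log4)n}\quad\text{for }n=n_k(1)\text{ and large }k\in\mathcal K.\tag{6.2}$$

Now take $n=n_k(5)$. By (5.3), for large $k$ the probability that a level greater than $k$ occurs is at most $e^{-4n}$. Suppose that none occurs and that $X^n(1)_1>r_1/4$. Call a step *active* if it has a level, is nonzero, and starts at a point with $x_1>0$. Until the first active step, $x_1^+$ increases only through noise values in $V$, and by at most $1/n$ each time.

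If no step is active, at least $nr_1/4$ noise values lie in $V_0$. Otherwise, let the first active step have level $j$ and start at $x$. Since $h_j(x)>0$ and $r(x_1)\le x_1$,
$$x_1>r_{j+1}/2,\qquad x_2<2\theta_jx_1.$$
At least $nx_1$ of the earlier noise values lie in $V$. The second coordinate never decreases, so at most $nx_2/(4\theta_j)<nx_1/2$ of them lie outside $V_j$.

In both cases there is a $j\ge0$ such that at least $m_j\doteq\lceil nr_{j+1}/4\rceil$ noise values lie in $V_j$. For given $j$, (6.1) bounds the probability of this by
$$\binom n{m_j}\vartheta(V_j)^{m_j}\le\Big(\frac{4e\,\vartheta(V_j)}{r_{j+1}}\Big)^{m_j}\le2^{-j}e^{-4n}.$$
Hence

$$P\{X^n(1)_1>r_1/4\}\le3e^{-4n}\quad\text{for }n=n_k(5)\text{ and large }k\in\mathcal K.\tag{6.3}$$

Suppose that a large deviation principle held. By (6.3), its rate function would be at least $4$ on the open set $\{\phi_1(1)>r_1/4\}$. By (6.2), its infimum over the closed subset $\{\phi_1(1)\ge r_1/2\}$ would be at most $2+\log4<4$. This contradiction proves Theorem 2.3. ∎

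## Appendix A. Choice of the levels.

The examples need slopes that are close enough together for (P2), yet have infinitely many gaps as in (P3). We show that every tail violating (2.1) admits such a choice.

LEMMA A.1. *If* (2.1) *fails, there are positive sequences $\lambda_j,\mu_j,\theta_j$ and an infinite set $\mathcal K$ satisfying* (P1)–(P3).

*Proof.* The function $\varepsilon$ is nonincreasing, so it tends to zero. It follows that $\Phi$ is finite everywhere. Also $\Phi$ is nondecreasing, left continuous, and tends to infinity. We may thus define
$$s_j\doteq\min\{u>0:\Phi(u)\le e^{-j}u\},\qquad j\ge1.$$
Since $\Phi\ge1$, we have $s_j\ge e^j$. Since $\Phi(s_{j+1}/e)\le\Phi(s_{j+1})\le e^{-j}s_{j+1}/e$, we have $s_{j+1}\ge es_j$. Moreover $\varepsilon(s)\ge e^{-j}$ for $s<s_j$, whence
$$\varepsilon(s)\ge(1-e^{-1})\sum_je^{-j}1_{\{s<s_j\}}.$$
Integration against $ds/s$ over $[1,\infty)$ shows that $\sum_je^{-j}\log s_j<\infty$.

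*Slopes and costs.* We next find $u_k\ge e^k$ and a nondecreasing sequence $c_k$ such that

$$u_{k+1}\ge eu_k,\qquad c_k\ge\Phi(u_k),\qquad\sum_k\frac{c_k}{u_k}\log u_{k+1}<\infty,\qquad\limsup_k\frac{c_{k+1}}{u_k}=\infty.\tag{A.1}$$

*Case* 1: $e^{-j}s_{j+1}/s_j$ is unbounded. Then $u_k=s_k$ and $c_k=e^{-k}s_k$ have all these properties.

*Case* 2: $e^{-j}s_{j+1}/s_j$ is bounded. Then $\log s_j\le Cj^2$ for some $C$. Put $j_k=2^{3^k}$, $u_k=s_{j_k}$, and $c_k=e^{-j_k/2}u_k$. The sequence $c_k$ is nondecreasing, and $c_k\ge\max\{\Phi(u_k),e^{j_k/2}\}\ge k$. Since $j_{k+1}=j_k^3$,
$$\frac{c_k}{u_k}\log u_{k+1}\le Cj_k^6e^{-j_k/2},\qquad\log\frac{c_{k+1}}{u_k}\ge\frac{j_k^3}2-Cj_k^2.$$
So (A.1) holds in this case as well.

*Masses.* Define
$$\mu_k\doteq e^{-c_k}-e^{-c_{k+1}}+2^{-k}e^{-c_k}.$$
Then

$$2^{-k}e^{-c_k}\le\mu_k\le\bar\mu_k\le2e^{-c_k}\le\kappa[u_k,\infty).\tag{A.2}$$

Choose $\mathcal K$ so that $c_{k+1}/u_k\to\infty$ along it. Since $k+1\le u_k$, (A.2) shows that both $\log(1/\mu_{k+1})$ and $\log(1/\bar\mu_{k+1})$ are asymptotic to $c_{k+1}$ along $\mathcal K$.

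We claim that $\gamma_k\doteq u_k^{-1}\log(2/\mu_k)\log(u_{k+1}/u_k)$ is summable. In Case 2, and in Case 1 whenever $c_{k+1}\ge c_k+1$, we have $\log(2/\mu_k)\le3c_k$, and (A.1) applies. For the remaining indices in Case 1, $u_{k+1}/u_k=ec_{k+1}/c_k\le2e$. For these, (A.2) gives
$$\gamma_k\le\frac{c_k}{u_k}\log u_{k+1}+2(k+1)e^{-k},$$
and the claim follows.

Finally, choose $\frac12\ge\theta_k\downarrow0$ so slowly that $\theta_{k+1}\ge2\theta_k/e$ and $\sum_k\gamma_k/\theta_k<\infty$. Set $\lambda_k\doteq\theta_ku_k/2$. Then $2\le\lambda_{k+1}/\lambda_k\le u_{k+1}/u_k$, which gives (P2) and, with (A.2), also (P1). Since $\lambda_k\le u_k$, (P3) holds too. ∎
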